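# Among the Taylor models of a wide network, only the quadratic one has a catapult phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above the critical learning rate, the linearization of a wide neural network diverges, whereas its second-order Taylor expansion can recover through a catapult. We ask whether expansions of higher order keep this ability, and show that they lose it. We consider a two-layer network with Gaussian initialization and an activation such as tanh, Swish or GELU, trained on one example. With probability tending to one as the width grows, every Taylor model of order $k\ge3$ diverges at each learning rate in a width-independent interval that starts at the critical one. Near the start of this interval, both the network and its quadratic model converge. The divergence is triggered by a vanishing fraction of the neurons, which we analyze with tools from complex dynamics.

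## 1 Introduction

Below a critical learning rate $\eta_{\rm crit}$, gradient descent (GD) on a wide network closely follows GD on its linearization (Jacot et al., 2018; Lee et al., 2019). Above $\eta_{\rm crit}$ the linear model diverges, but the network can enter a *catapult phase* (Lewkowycz et al., 2020): the loss rises to the order of the width, the tangent kernel shrinks, and training converges.

Zhu et al. (2024) showed that one more term of the Taylor series restores the catapult. Their Neural Quadratic Model (NQM) is the case $k=2$ of

$$\textbf{Taylor model of order }k:\qquad f_k(\mathbf w)=\sum_{j=0}^k\frac1{j!}\nabla^jf(\mathbf w_0)[\mathbf w-\mathbf w_0]^{\otimes j}.\tag{1}$$

Their theorems concern two-layer ReLU networks, for which the series stops at order two. Their experiments also use tanh and Swish, for which it does not. *Do the cubic and higher models catapult as well?* One would expect so, since they approximate the network more accurately near initialization.

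**Main Contributions.** We prove that the answer is no for every $k\ge3$. On a single training example, at a fixed learning rate slightly above $\eta_{\rm crit}$, wide models behave as follows.

| Model | Outcome of GD |
|---|---|
| $k=1$ | diverges |
| $k=2$ | catapults and converges (Theorem 3) |
| every $k\ge3$ | **diverges doubly exponentially (Theorem 1)** |
| the network | catapults and converges (Theorem 3) |

We also show how the catapult fails. For $k\geq3$, the tangent kernel grows to a power of the width before the loss has completed its rise (Theorem 2).

To our knowledge, the catapult phase has not been analyzed for Taylor models beyond second order. The closest work is that of Bai et al. (2020), who introduced training of the models (1). They proved that, for small learning rates, order $k$ tracks a two-layer network of width $m$ to accuracy $O(m^{-k/2})$. Meltzer et al. (2023) give sufficient conditions for catapults in quadratic models and two-layer homogeneous networks. Liang and Montúfar (2025) determine the critical step size for scalar factorization, and Gess and Heydecker (2026) study catapults under SGD. None of these works gives a divergence result for higher-order expansions.

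Some of our tools are borrowed. Escape rates and their subharmonicity are standard in complex dynamics (Carleson and Gamelin, 1993). The use of Liouville's theorem in Lemma 1 follows an idea of Ushiki (1980). Theorem 3 is included for comparison, and its proof is a version of the self-stabilization computation of Damian et al. (2023).

**Continuity in the dynamics transition.** Zhu et al. raise the possibility that the interval of catapult learning rates shrinks to the point $\eta_{\rm crit}$ as $m\to\infty$, and they show that it does not for their NQMs. By Theorem 1 it does shrink for every $k\ge3$.

The reason lies in the neurons with large initial output weight $v$. A catapult displaces such a neuron by at most $e^{C|v|}$ in the NQM, which is harmless under Gaussian tails. In a model of higher order the displacement can reach $e^{c|v|^\gamma}$, where $\gamma\to\infty$ as $\eta\downarrow\eta_{\rm crit}$.

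## 2 Notation and preliminary

"With high probability" means with probability tending to one as $m\to\infty$, with everything else fixed. The constants $c,C>0$ do not depend on $m$ and may change between lines. We consider

$$f(\mathbf w;\mathbf x)=\frac1{\sqrt m}\sum_{i=1}^m v_i\,\sigma\!\left(\mathbf u_i^T\mathbf x/\sqrt d\right),\tag{2}$$

with all weights initialized independently from $\mathcal N(0,1)$. Each model is trained in both layers by GD, with constant learning rate $\eta$, on the squared loss $\mathcal L$ of one example $(\mathbf x,y)$ with $\mathbf x\ne0$.

**Assumption 1.** The activation $\sigma$ is real-analytic and not affine, $\sigma'$ is bounded, and $\sigma^{(j)}(a)\to0$ as $|a|\to\infty$ for every $j\ge2$.

We assume this throughout. It holds for tanh, sigmoid, softplus, Swish and GELU. After rescaling the argument of $\sigma$, we may take $\|\mathbf x\|^2=d$.

From now on, $a_i$ and $v_i$ denote the *initial* pre-activation and output weight of neuron $i$. They are independent standard Gaussians. Let $\theta_i=(\alpha_i,\beta_i)$ be their displacements, and put $|\theta|=\max(|\alpha|,|\beta|)$ and $\omega_i=1+|a_i|+|v_i|$. Write $b_j(a)=\sigma^{(j)}(a)/j!$ and $\sigma_k(a;\alpha)=\sum_{j\le k}b_j(a)\alpha^j$. Then $f_k=m^{-1/2}\sum_ih_i(\theta_i)$, where

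$$h_i(\alpha,\beta)=v_i\,\sigma_k(a_i;\alpha)+\beta\,\sigma_{k-1}(a_i;\alpha).\tag{3}$$

The network has the same form, with $h_i=(v_i+\beta)\sigma(a_i+\alpha)$.

**Dynamics equations.** Let $\langle\cdot\rangle_t$ be the average over neurons at step $t$. Let $r_t$ be the output minus $y$, multiplied by $\eta/\sqrt m$. GD reads

$$\theta_i(t+1)=\theta_i(t)-r_t\nabla h_i(\theta_i(t)),\qquad r_t=\eta\langle h\rangle_t-\frac{\eta y}{\sqrt m},\qquad\theta_i(0)=0.\tag{4}$$

The loss is $\mathcal L(t)=mr_t^2/(2\eta^2)$ and the tangent kernel is $\lambda(t)=\langle\|\nabla h\|^2\rangle_t$. In probability,

$$\lambda(0)\to\bar\lambda:=\mathbb E[\sigma(a)^2+\sigma'(a)^2],\qquad \eta_{\rm crit}:=2/\lambda_{\max}(\nabla^2\mathcal L(\mathbf w_0))\to2/\bar\lambda .$$

For $k=1$ we have $r_{t+1}=(1-\eta\lambda(0))r_t$, which diverges when $\eta\lambda(0)>2$.

## 3 Optimization dynamics in higher-order Taylor models

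Let $\kappa_k=1+\sqrt{k-1}$ for odd $k$, and $\kappa_k=2+\frac1{5k}$ for even $k$.

**Theorem 1 (Divergence at every order above two).** *Let $k\ge3$ and $2<\eta\bar\lambda<\kappa_k$. With high probability, GD on $f_k$ diverges, and*
$$\liminf_{t\to\infty}\,(2k-1)^{-t}\log\mathcal L(t)>0 .$$

**Theorem 2 (Explosion of the tangent kernel).** *Let $k\ge3$ and $2<\eta\bar\lambda<1+\sqrt{k-1}$. There is $c>0$ such that, with high probability, GD on $f_k$ reaches a step $T=O(\log m)$ with $\lambda(T)\ge m^c$ and $\max_{t<T}\mathcal L(t)=o(m)$.*

The catapult window of Zhu et al. is $2<\eta\bar\lambda<4$. Theorem 1 covers all of it for odd $k\ge11$, and Theorem 2 does so for every $k\ge10$.

In this section and in Appendices A–D we write

$$p=k-1,\quad D=2k-1,\quad\mu=\eta\bar\lambda-1\in(1,\sqrt p),\quad\gamma=\frac{\log p}{\log\mu}>2,\quad\ell=\log m,\quad V=\sqrt{2\ell}.$$

### 3.1 Escape of a single neuron

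Early in training, each step multiplies $r_t$ by about $-\mu$. For a neuron with large $|v|$, the main term of $\partial_\alpha h$ is $vQ_a(\alpha)$, where $Q_a=\partial_\alpha\sigma_k(a;\cdot)$. This leads to the following recursion, for a complex polynomial $P$ of degree at most $p$:

$$\alpha_{j+1}=\alpha_j-(-\mu)^jP(\alpha_j)\quad(j\in\mathbb Z),\qquad\alpha_j\to0\ \text{ as }j\to-\infty.\tag{5}$$

**Lemma 1.** *(a) Eq. (5) has a unique solution $\alpha_j(P)$, which is entire in the coefficients of $P$. The limit $G(P)=\lim_{j\to\infty}p^{-j}\log^+|\alpha_j(P)|$ exists locally uniformly. The function $G$ is continuous, is pluriharmonic where it is positive, vanishes if $\deg P<p$, and satisfies $G(-\mu P)=pG(P)$.*

*(b) There are real $a,w$ with $G(wQ_a)>0$.*

The proof is in Appendix A. Write

$$G(a,w)=G(wQ_a),\qquad G_*(s)=\sup\{G(a,w):a,w\in\mathbb R,\ |w|\le|s|\}.$$

The polynomials $Q_a$ form a bounded set, and their leading coefficients $kb_k(a)$ tend to zero as $|a|\to\infty$. By Lemma 1(a), for $|w|\le\mu$,

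$$G(a,w)\ge\epsilon\quad\Longrightarrow\quad|w\,b_k(a)|\ge c_\epsilon>0.\tag{6}$$

It follows that the supremum $G_*(s)$ is attained, is continuous in $s$, is positive for $s\ne0$, and satisfies $G_*(\mu s)=pG_*(s)$.

### 3.2 The increasing phase

With high probability,

$$\begin{gathered}\max_i\max(|a_i|,|v_i|)\le V,\qquad\langle e^{(a^2+v^2)/4}\rangle\le3,\qquad\langle e^{v^2/2}\rangle\le\ell,\\ |\lambda(0)-\bar\lambda|\le\ell^{-2},\qquad\ell^{-1}\le\sqrt m\,|r_0|\le\ell.\end{gathered}\tag{7}$$

These follow, in order, from a union bound, the law of large numbers, Markov's inequality after truncation at $V$, Chebyshev's inequality, and the central limit theorem. We work on this event. The third bound implies that at most $\ell m^{1-z^2}$ neurons have $|v_i|\ge zV$.

Let $\bar r_t=(-\mu)^tr_0$, and let $t_0=O(\ell)$ be the first step with $V|\bar r_{t_0}|\ge1$. We call $s=V\bar r_{t_0}$ the *phase*; it satisfies $1\le|s|<\mu$. Put

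$$\pi_t=p^{\,t-t_0},\qquad G_i=G(a_i,sv_i/V),\qquad N_i(t)=\max\{1,|\theta_i(t')|:t'\le t\},\qquad C_0=\frac{4p}{G_*(1)} .$$

We say that the residual is *linear before $T$* if $\pi_T\le C_0\ell$ and $|r_t/\bar r_t-1|\le1/\log\ell$ for all $t<T$. In that case $|\bar r_T|\le C\ell^{1/\gamma-1/2}\to0$.

Every neuron satisfies

$$|h_i|\le CV^2N_i^k,\qquad|\nabla h_i|\le C\omega_iN_i^p.\tag{8}$$

Call a neuron *heavy* if $|vb_k(a)|\ge cV$ for a fixed $c>0$ and $|\beta|\le|\alpha|$. Its $a$ then lies in a bounded set. Suppose that $m$, $|\alpha|$ and $V|r||\alpha|^{p-1}$ exceed a suitable constant, and let $\alpha^+$ be the next iterate. Expanding (3) gives

$$h=vb_k\alpha^k(1+e_1),\qquad\partial_\alpha h=kvb_k\alpha^p(1+e_2),\qquad\alpha^+=-rkvb_k\alpha^p(1+e_3),\tag{9}$$

with all $|e_j|\le\frac12$. The first two formulas need no condition on $r$. Since $|\beta^+|\le|\alpha|+C|r||\alpha|^p$, the neuron stays heavy, and $|\alpha^+|\ge2|\alpha|$.

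**Lemma 2.** *Suppose the residual is linear before $T$. The following hold uniformly in $i$ and $t\le T$.*

*(a) We have $\log N_i(t)\le C(|\bar r_t|\omega_i)^\gamma$. For each $q$ there is $\epsilon(q)>0$ such that $\langle\omega^3N^q\mathbf 1\{N\le m^{\epsilon(q)}\}\rangle_t\le C$.*

*(b) We have $\log N_i(t)=\pi_tG_i+o(\ell)$.*

*(c) For each fixed $\epsilon>0$, a neuron with $N_i(t)\ge m^\epsilon$ is heavy and has $|\alpha_i(t)|=N_i(t)$.*

*These statements allow complex $r_t$. Those about an individual neuron also allow complex $a_i$, in a fixed closed disc near which $\sigma$ is holomorphic.*

The proof is in Appendix B. Fix

$$\epsilon_1=\epsilon(k+1),\qquad q_0=\max(3k,8/\epsilon_1),\qquad \epsilon_0=\min(\epsilon(q_0),\epsilon_1/2).$$

Call a neuron *large* at step $t$ if $N_i(t)>m^{\epsilon_0}$, and let $W_t=\langle N^k\mathbf 1_{\rm large}\rangle_t$.

**Lemma 3.** *Suppose the residual is linear before $T$, and $W_t\le\ell^{-3}$ for $t<T$. Then*
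$$r_T=\big(1+O(\ell^{1/\gamma-1/2})\big)\bar r_T+\frac\eta m\sum_{i\ {\rm large}}(1+o(1))\,h_i(\theta_i(T)).\tag{10}$$
*Consequently, the residual is linear before every $T$ such that $\pi_T\le C_0\ell$ and $\max_{t<T}W_t\le\ell^{-3}$. Both claims remain true, with $\bar r_t$ unchanged, if a complex forcing $\xi_t$ with $|\xi_t|\le\ell^{-2}|\bar r_t|$ is added to the formula for $r_t$ in (4).*

The proof is in Appendix C.

*Proof of Theorem 2.* With high probability, any fixed open rectangle in $\mathbb R\times(-1,1)$ contains a point $(a_i,v_i/V)$. Applying this to finitely many rectangles and using the continuity of $G$, we obtain $\max_iG_i\ge G_*(1)/2$.

Let $T$ be the first step with $W_T>\ell^{-3}$. By Lemmas 3 and 2(b), it occurs no later than the first step with $\pi_t\ge4\ell/G_*(1)$, since otherwise some $N_i$ would exceed $m$ at that step. Thus $\pi_T\le C_0\ell$ and the residual is linear before $T$. In particular, $\max_{t<T}|r_t|=o(1)$. By Lemma 2(c) and (9),

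$$\lambda(T)\ge\langle N^{2p}\mathbf 1_{\rm large}\rangle_T\ge m^{\epsilon_0(k-2)}\ell^{-3}.\qquad\square$$

A large kernel does not by itself force divergence. The outputs of the large neurons might cancel and stall their growth. We rule this out separately for odd and even $k$.

### 3.3 Divergence for odd orders

*Proof of Theorem 1 for odd $k$.* Here $p$ is even. By (9), after a step with residual $r$, the output of every neuron to which (9) applies has the sign of $-r$. These outputs therefore cannot cancel each other.

Keep $T$ from the last proof. Let $\mathcal A$ be the set of neurons that are large at step $T$, and let $\mathcal B$ be the rest. Neurons in $\mathcal A$ have $|v_i|\ge cV$, so $|\mathcal B|\ge m/2$. By Lemma 2(b) and (c), they were already heavy and of polynomial size at step $T-1$. Hence all terms of (10) have the sign of $\bar r_T$, and $V|r_T|\ge\frac12$.

**Comparison of the two groups.** Some neuron has $N_i(T)>m^{\epsilon_1}$. Otherwise Lemma 2(a) would give $W_T\le m^{-\epsilon_0}\langle N^{k+1}\rangle_T\le Cm^{-\epsilon_0}$. We claim that, for any fixed $c,C$ and large $m$,

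$$\sum_{\mathcal A}(cN_i(T))^q\ge m^{\epsilon_0}\sum_{\mathcal B}(CN_i(T))^q\qquad\text{for all }q\ge2k.\tag{11}$$

For $q\le q_0$, the left side is at least $c^qm^{1+k\epsilon_0}\ell^{-3}$, while the sum on the right is $O(m)$ by Lemma 2(a). For $q>q_0$, the ratio of the two sums is at least $m^{-1}(cm^{\epsilon_1/2}/C)^q\ge m$. This proves (11).

**Induction.** Put $\Gamma_0=1$ and $\Gamma_{j+1}=V|r_{T+j}|\Gamma_j^p$. Let $j\ge1$, and suppose that $V|r_t|\ge\frac12$ for $T\le t<T+j$. Iterating (9) and (8) gives

$$|\alpha_i(T+j)|\ge\Gamma_j(cN_i(T))^{p^j}\ \ (i\in\mathcal A),\qquad N_i(T+j)\le\Gamma_j(CN_i(T))^{p^j}\ \ (i\in\mathcal B),$$

with $c,C$ independent of $j$. Taking $q=kp^j$ in (11), we find that at step $T+j$

$$\sum_{\mathcal A}|h_i|\ge m^{\epsilon_0}\sum_{\mathcal B}N_i^k\ge m^{1+\epsilon_0}/2 .$$

By (8), the group $\mathcal B$ and the label are negligible in comparison. The outputs in $\mathcal A$ have one sign, so $|r_{T+j}|\ge\frac\eta{2m}\sum_{\mathcal A}|h_i|\ge1$. The induction therefore continues forever.

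For $i\in\mathcal A$ we now have $|\alpha_i(t)|\to\infty$ and $|r_t|\ge|\alpha_i(t)|^k/m$. Then (9) gives $|\alpha_i(t+1)|\ge|\alpha_i(t)|^D/m$, which yields the stated growth rate. $\square$

### 3.4 Divergence for even orders

For even $k$, the large neurons contribute with both signs. We handle this by allowing one neuron to have a complex initial pre-activation. At suitable complex values this neuron outgrows all the others, and subharmonicity carries the conclusion back to most real values.

Set $(a_m,v_m)=(\zeta,v)$, where $|v|\le V$ and $\zeta$ ranges over a disc on which $\sigma$ is holomorphic. In this subsection and Appendix D, compute $\bar r_t$, $t_0$ and the phase, now called $s'$, with neuron $m$ omitted. Let $x_0=\frac4{5k}$, and let $T$ be the first step with $\pi_TG_*(s')\ge x_0\ell$. Define

$$g(\zeta)=\lim_{j\to\infty}D^{-j}\log\big(mN(T+j)\big),\qquad N(t)=\max_{i\le m}N_i(t).$$

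By (8), $N(t+1)\le mN(t)^D$, so this sequence is non-increasing. All iterates are holomorphic in $\zeta$. Thus $g\ge0$ is a decreasing limit of subharmonic functions, and is subharmonic.

If $g(\zeta)>0$, the inequality $N(t+1)\le N(t)+CV|r_t|N(t)^p$ forces $\log|r_t|\ge(k-o(1))g(\zeta)D^{t-T}$ as $t\to\infty$. So the conclusion of Theorem 1 can fail only at real zeros of $g$.

**Lemma 4.** *Let $k\geq4$, $\mu<1+\frac1{5k}$ and $1\le|s_0|\le\mu$. There is $a_*\in\mathbb R$ with the following property. Fix a sufficiently small $\rho>0$, and let $\mathbb D_\nu$ be the closed disc of radius $4^{-\nu}\rho$ about $a_*$. For each $n$ there are a neighborhood $U_0$ of $s_0$ and an open interval $\mathcal J\subset(-1,1)$ such that*
$$\sup_{\mathbb D_0}g\le2\ell,\qquad\sup_{\mathbb D_n}g\ge\frac{\ell}{10k},$$
*whenever $m$ is large, the first $m-1$ neurons satisfy (7), $s'\in U_0$ and $v/V\in\mathcal J$.*

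The proof is in Appendix D.

*Proof of Theorem 1 for even $k$.* Fix $s_0$ and $n$. Take $\rho$ so small that the Gaussian density varies by at most a factor of $2$ on $\mathbb D_0\cap\mathbb R$. Let $I_\nu$ be the middle half of the real diameter of $\mathbb D_\nu$. Let $\phi_\nu$ be the fraction of $I_\nu$ on which $g=0$, and put $g_\nu=\sup_{\mathbb D_\nu}g$.

**The zeros are sparse at most scales.** A function subharmonic near a closed disc or half-disc is at most the Poisson integral of its boundary values (Ransford, 1995). Apply this in the upper half of $\mathbb D_\nu$. On the top quarter of the concentric circle of half the radius, it gives $g\le(1-c\phi_\nu)g_\nu$. Applying it again inside that circle gives $g_{\nu+1}\le(1-c'\phi_\nu)g_\nu$. The constants are absolute by scale invariance. Under the conditions of Lemma 4, we conclude that

$$\sum_{\nu<n}\phi_\nu\le C_1:=\log(20k)/c'.\tag{12}$$

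**Conditioning one neuron has little effect.** Let $\mathbb P_\nu$ be the law of the initialization conditioned on $(a_m,v_m/V)\in I_\nu\times\mathcal J$. Let $Z$ count the neurons in this rectangle. It is binomial, and $\mathbb EZ\to\infty$. For an event $\mathcal E$ invariant under permutations of the neurons, $\mathbb P_\nu(\mathcal E)=\mathbb E[\mathbf 1_{\mathcal E}Z]/\mathbb EZ$. Hence

$$|\mathbb P_\nu(\mathcal E)-\mathbb P(\mathcal E)|\le(\mathbb EZ)^{-1/2}\to0 .$$

Let $\mathcal F$ be the event that the conclusion of Theorem 1 fails, and let $U\subset U_0$ be an interval. The event $\mathcal F\cap\{s\in U\}$ is permutation invariant. One neuron changes the initial output by $o(1)$, and that output has a continuous limit law. So $\{s\in U\}$ and $\{s'\in U\}$ differ by probability $o(1)$, under $\mathbb P$ and under each $\mathbb P_\nu$.

The joint law of $v_m$ and the first $m-1$ neurons is the same under every $\mathbb P_\nu$. Given these variables, $\mathcal F$ has $\mathbb P_\nu$-probability at most $2\phi_\nu$. Summing over $\nu<n$ and using (12),

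$$n\,\mathbb P(\mathcal F,\ s\in U)\le2C_1\mathbb P(s\in U)+o(1).$$

By compactness, $\{1\le|s|\le\mu\}$ can be partitioned into finitely many such intervals $U$. Hence $\limsup_m\mathbb P(\mathcal F)\le2C_1/n$, and $n$ is arbitrary. $\square$

## 4 Quadratic models parallel the network near the critical rate

The divergence above is created by truncating the series. With the same data, initialization and learning rate, the network converges, and the NQM describes its catapult correctly to leading order. Let

$$A=\eta\,\mathbb E\|\nabla^2h\,\nabla h\|^2\big|_{\theta=0}=\eta\,\mathbb E\big[(v^2\sigma'\sigma''+\sigma\sigma')^2+v^2\sigma'^4\big]>0 .$$

**Theorem 3 (Catapult convergence).** *There is $\delta_0=\delta_0(\sigma)>0$ such that the following holds for each fixed $\delta=\eta\bar\lambda-2\in(0,\delta_0)$. With high probability, GD converges to zero loss on both $f$ and $f_2$, and for both*
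$$\max_t\mathcal L(t)=(1+O(\delta))\frac{m\delta^2}{2\eta^2A},\qquad\eta\lambda(\infty)=2-\delta+O(\delta^2).$$

The proof is in Appendix E.

**The role of the initialization.** Theorem 1 needs unbounded output weights, as in the Gaussian initialization of Jacot et al. and Lewkowycz et al. The main text of Zhu et al. uses $v_i=\pm1$. With that choice and bounded $\sigma$, every order $k\ge2$ catapults for small enough $\delta$, as we explain at the end of Appendix E.

## 5 Summary and Discussion

**Summary.** Under Gaussian initialization, the quadratic model is the only Taylor truncation whose catapult phase above $\eta_{\rm crit}$ survives the limit of infinite width. The linear model cannot reduce its kernel. Every model of higher order is driven to infinity by its outlying neurons. Passing from the NQM to any higher order thus turns a correct prediction about convergence into an incorrect one.

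**Future directions.** We have not determined what happens for $\eta\bar\lambda\ge\kappa_k$. The smaller value of $\kappa_k$ for even $k$ comes from our control of cancellations, and Theorem 2 suggests that it can be improved. Several training examples and deeper networks also remain open. Finally, our results are asymptotic and give no explicit width. Heuristically, the instability requires $\delta\sqrt{\log m}$ to exceed a constant, so the window should close slowly.

# Appendix

## A Proof of Lemma 1

We repeatedly use the following consequence of $p\ge2$. If $C\geq1$, $N_j\ge1$ and $N_{j+1}\le C\mu^jN_j^p$ for $j\ge0$, then

$$p^{-j}\log(C\mu^{j+1}N_j)\quad\text{is non-increasing in }j.\tag{13}$$

**(a)** Let $P$ range over a bounded set. For sufficiently negative indices, the equation $\alpha_j=-\sum_{j'<j}(-\mu)^{j'}P(\alpha_{j'})$ is a contraction on sequences bounded by $1$. This gives existence, uniqueness and holomorphic dependence, and (5) extends them to all $j$. Uniqueness gives $\alpha_{j+1}(P)=\alpha_j(-\mu P)$.

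Apply (13) to $N_j=\max(1,|\alpha_j|)$. It shows that $G$ exists as a decreasing limit of continuous functions, so $G$ is upper semicontinuous. The identity $G(-\mu P)=pG(P)$ follows. If $\deg P<p$, then $\log N_j=O(j^2(p-1)^j)$ and $G(P)=0$.

On a compact set of polynomials of degree exactly $p$, there are $c,R$ with $cR^{p-1}\ge2$ such that

$$j\ge0,\ |\alpha_j|>R\quad\Longrightarrow\quad c|\alpha_j|^p\le|\alpha_{j+1}|\le C\mu^j|\alpha_j|^p .$$

On that set, $G>0$ exactly when $|\alpha_j|>R$ for some $j\ge0$. This condition is open. Where it holds, $G$ is a locally uniform limit of the pluriharmonic functions $p^{-j}\log|\alpha_j|$. At the zeros of $G$, continuity follows from upper semicontinuity. Dini's theorem now gives locally uniform convergence everywhere.

**(b)** Assumption 1 implies that $\sigma$ is not a polynomial, so $\sigma'\sigma^{(k)}\sigma^{(k+1)}\ne0$ on some interval. For $a$ in this interval, $Q_a(0)\ne0$ and

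$$\partial_aQ_a(\alpha)-\partial_\alpha Q_a(\alpha)=\sigma^{(k+1)}(a)\,\alpha^p/p!.$$

The real zero set of $(a,\alpha)\mapsto Q_a(\alpha)$ is therefore a smooth curve, possibly empty. Applying Sard's theorem to its projection onto $a$, we find $Q=Q_a$ of degree $p$ whose real roots are all simple.

The entire function $\Psi(z)=\alpha_0(zQ)$ is real on $\mathbb R$ and satisfies

$$\Psi(0)=0,\qquad\Psi(-\mu z)=\Psi(z)-zQ(\Psi(z)).$$

Suppose that $G(wQ)=0$ for all real $w$. The escape criterion of part (a), applied for $1\le|w|\le\mu$, shows that $\Psi$ is bounded on $\mathbb R$. Then $Q(\Psi(z))\to0$ as $z\to\pm\infty$. By continuity, $\Psi$ tends to real roots $z_\pm$ of $Q$.

Let $\chi_\pm$ be the local inverses of $Q$ with $\chi_\pm(0)=z_\pm$. For large real $z$, the functions $\psi_\pm(z)=\Psi(\pm z)$ solve

$$\psi_\pm(z)=\chi_\pm\!\left(\pm\frac{\psi_\pm(z)-\psi_\mp(\mu z)}{z}\right).$$

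For large $R$, the right side is a sup-norm contraction on pairs with $|\psi_\pm-z_\pm|\le1$. This holds both for complex-valued functions on the ray $(R,\infty)$ and for holomorphic functions on $\{|z|>R\}$.

By uniqueness on the ray, the first component of the holomorphic fixed point agrees with $\Psi$ there, and hence on all of $\{|z|>R\}$. So $\Psi$ is bounded on $\mathbb C$, and Liouville's theorem gives $\Psi\equiv0$. This contradicts $Q(0)\ne0$. $\square$

## B Proof of Lemma 2

We drop the index $i$.

**(a)** While $|\bar r_t|\omega\le c$, summing (8) geometrically gives $N(t)=1$. If $t_1$ is the last such step, then $N(t_1+j+1)\le C\mu^jN(t_1+j)^p$. By (13), $\log N(t_1+j)\le Cp^j=C\mu^{j\gamma}$, which proves the first claim.

If also $N\le m^\epsilon$, then $\gamma>2$ gives

$$\log N\le\min\{\epsilon\ell,\ C\ell(\omega/V)^\gamma\}\le C\epsilon^{1-2/\gamma}\omega^2 .$$

For small $\epsilon$, the moment bound follows from the second inequality of (7).

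**(b), upper bound.** Let $P=(sv/V)Q_a$ and fix $j_0$. By (a), $N(t_0+j_0)\le C(j_0)$. For $j<j_0$, Eq. (4) therefore reads

$$\alpha(t_0+j+1)=\alpha(t_0+j)-(-\mu)^j\big[P(\alpha(t_0+j))+o(1)\big].$$

We have $\alpha_{-t_0}(P)=o(1)$ and $\sum_{j<j_0}\mu^j<\infty$. The discrete Gronwall inequality gives $\alpha(t_0+j)=\alpha_j(P)+o(1)$, uniformly for $j\le j_0$.

Over the same steps $|\partial_\beta h|\le CV+C(j_0)$. Hence $|\beta|\le C\mu^{j_0}+o(1)$, with $C$ independent of $j_0$.

Given $\epsilon'>0$, take $j_0$ large, using the uniform convergence in Lemma 1. Then (13) gives $\log N(t)\le\pi_t(G(P)+\epsilon')$ for $t\ge t_0+j_0$. At earlier steps $\log N=O(1)$. Since $\pi_t\le C_0\ell$ and $\epsilon'$ is arbitrary, the upper bound follows.

**(b), lower bound, and (c).** It suffices to treat $G(P)\ge\epsilon''$ for a fixed $\epsilon''>0$. Indeed, smaller values contribute at most $C_0\epsilon''\ell$ in (b), and the upper bound excludes them in (c) when $\epsilon''$ is small.

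By (6), $|vb_k(a)|\ge cV$. For large $j_0$, the value $|\alpha(t_0+j_0)|\ge\exp(p^{j_0}\epsilon''/2)$ exceeds the bound on $|\beta|$. So the neuron is heavy at that step. Since $V|r_t|\ge\frac12$ for $t_0\le t<T$, Eq. (9) applies from then on. The neuron stays heavy, $|\alpha|$ increases, and $|\alpha^+|\ge c|\alpha|^p$. Hence

$$\pi_t^{-1}\log|\alpha(t)|\ge p^{-j_0}\big(\log|\alpha(t_0+j_0)|-C\big)\ge G(P)-\epsilon'$$

when $j_0$ is large. This proves both claims. None of these estimates uses that $r_t$ or $a$ is real. $\square$

## C Proof of Lemma 3

Let $S_t=\sum_{t'<t}r_{t'}$ and $e_i(t)=h_i(\theta_i(t))-h_i(0)+S_t\|\nabla h_i(0)\|^2$. Summing (8) gives $\max_{t'\le t}|\theta_i(t')|\le C|\bar r_t|\omega_iN_i^p$. The Hessian of $h_i$ is $O(\omega_iN_i^{k-2})$ on $\{|\theta|\le N_i\}$. Expanding $h_i$ and $\nabla h_i$ about $0$ therefore gives

$$|e_i(t)|\le C\bar r_t^{\,2}\omega_i^3N_i(t)^{3k}.$$

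By Lemma 2(a), the neurons that are not large contribute $O(\bar r_t^{\,2})$ to $\langle e\rangle_t$.

A large neuron is heavy, so $e_i=(1+o(1))h_i$. The large neurons contribute $O(V^2W_t)$ in total. They exist only during the $O(\log\ell)$ steps after $t_0$, when $|\bar r_t|\ge1/V$.

Put $E_t=\eta\langle e\rangle_t+\xi_t$ and $\mu_m=\eta\lambda(0)-1$. By (4), $r_t=\bar r_0-(1+\mu_m)S_t+E_t$. Solving this recursion gives

$$r_T=(-\mu_m)^T\bar r_0+E_T-(1+\mu_m)\sum_{t<T}(-\mu_m)^{T-1-t}E_t .$$

By (7) and $T=O(\ell)$, we have $(\mu_m/\mu)^t=1+O(1/\ell)$ for $t\le T$. Moreover,

$$\sum_{t<T}\frac{|E_t|}{|\bar r_t|}\le C|\bar r_T|+CV^3\ell^{-3}\log\ell+C/\ell=O(\ell^{1/\gamma-1/2}).$$

This proves (10). If also $W_T\le\ell^{-3}$, then $|r_T/\bar r_T-1|=O(\ell^{1/\gamma-1/2})$, which is less than $1/\log\ell$. The second claim follows by induction on $T$. $\square$

## D Proof of Lemma 4

We write $X\lesssim Y$ for $X\le m^{o(1)}Y$, and $X\approx Y$ if this holds in both directions. We write $X\ll Y$ for $X\le m^{-c}Y$.

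**Step 1: candidate points.** Let $(a_*,w_*)$ attain $G_*(s_0)$. The function $\zeta\mapsto G(\zeta,w_*)$ is harmonic near $a_*$, and it is not constant there. Otherwise, analyticity would make it constant on a component of $\{a\in\mathbb R:G(a,w_*)>0\}$. By continuity that component would be $\mathbb R$, contradicting (6) and $b_k(a)\to0$.

Take $\rho$ so small that this function is harmonic near $\mathbb D_0$ and less than $1.01\,G_*(s_0)$ on $\mathbb D_0$. By the maximum principle, it exceeds $(1+2\epsilon_2)G_*(s_0)$ on a nonempty open subset of $\mathbb D_n$, for some $\epsilon_2\in(0,1)$. Put $J=\lceil2/(\epsilon_2x_0)\rceil$. Choose $J+2$ *candidates* in that subset at which the function takes distinct values.

Take $U_0$ small, and take $\mathcal J\subset(-1,1)$ short and close to $w_*/s_0$. Set

$$M_0=e^{\pi_TG_*(s')}\in[m^{x_0},m^{px_0}),\qquad M=M(\zeta)=e^{\pi_TG(\zeta,s'v/V)}.$$

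By continuity, $M\le M_0^{1.01}$ on $\mathbb D_0$, and $M\ge M_0^{1+\epsilon_2}$ at each candidate. The values of $M$ at different candidates differ by at least a fixed power of $m$.

**Step 2: the dynamics before $T$.** Drive the first $m-1$ neurons with any forcing allowed in Lemma 3. Consider a step $t<T$ before which the residual is linear.

At most $\ell m^{1-\mu^{-2j-2}}$ neurons have $\mu^{-j-1}V<|v_i|\le\mu^{-j}V$. For these, $G_i\le p^{-j}G_*(s')$, so Lemma 2(b) gives $N_i(t)^k\lesssim m^{0.8p^{-j}}$. Only boundedly many $j$ contain large neurons. Since $\mu^{-2j-2}>0.9^{j+1}>0.8p^{-j}$, we get $W_t\ll1$. By induction, the residual is linear before $T$.

Neuron $m$ acts on the others through the forcing $\xi_t=\frac\eta mh_m(\theta_m(t))$. Apply Lemma 2 and (7), treating $t\le t_0$ and $t_0<t<T$ separately. This gives

$$|\xi_t/\bar r_t|\lesssim\varepsilon:=\max(m^{-1/2},M^{k/p}/m)\le m^{-0.19}.$$

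This forcing is allowed, so the same induction covers the full system for every $\zeta\in\mathbb D_0$. In particular $N(T)\lesssim M_0^{1.01}\ll m$, and hence $g\le2\ell$.

Call $i<m$ a *tail* neuron if $|v_i|>\mu^{-2}V$, and a *bulk* neuron otherwise. There are $\lesssim m^{c_1}$ tail neurons, where

$$c_1=1-\mu^{-4}<\min(x_0,0.18).$$

Put $M_i=M_0$ for tail neurons and $M_i=M_0^{1/9}$ for bulk neurons. Since $p\ge3$, every allowed forcing gives $N_i(T)\lesssim M_i$.

Let $\theta_i^0$ be the value of $\theta_i(T)$ under zero forcing. It does not depend on $\zeta$. Since $\theta_i(T)$ is a polynomial in $(\xi_t)_{t<T}$, the Schwarz lemma along the complex line through the actual forcing gives

$$|\theta_i(T)-\theta_i^0|\lesssim\varepsilon M_i.\tag{14}$$

**Step 3: a candidate without cancellation.** Let $\hat h_i=v_ib_k(a_i)\alpha^k+b_p(a_i)\beta\alpha^p$ be the part of $h_i$ of degree $k$. Let $\Phi_i=\nabla\hat h_i$, and let $\Phi_i^j$ be its $j$-th iterate. Put $\theta_m^0=\theta_m(T)$, and define

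$$X_0=h_m(\theta_m^0),\qquad Y_0=\sum_{i<m}h_i(\theta_i^0)-\sqrt m\,y,$$

$$X_j=\hat h_m(\Phi_m^j(\theta_m^0)),\qquad Y_j=\sum_{\rm tail}\hat h_i(\Phi_i^j(\theta_i^0))\qquad(1\le j\le J).$$

The $Y_j$ do not depend on $\zeta$. At a candidate, neuron $m$ is heavy and $|\alpha_m(T)|\approx M$. The map $\Phi_m$ preserves heaviness and sends $\alpha$ to $kvb_k\alpha^p(1+o(1))$. Hence $|X_j|\approx M^{kp^j}$.

The inequality $|X_j+Y_j|<\frac12|X_j|$ forces $\frac12|X_j|\le|Y_j|\le\frac32|X_j|$. For each $j$, this can hold for at most one candidate. We may therefore fix a candidate with

$$|X_j+Y_j|\gtrsim M^{kp^j}\qquad(0\le j\le J).\tag{15}$$

**Step 4: the next $J$ steps.** Put $\Gamma_0=1$, $\Gamma_{j+1}=-r_{T+j}\Gamma_j^p$ and $R_j=|\Gamma_j|M^{p^j}$. We prove by induction on $j\le J$ that

$$|r_{T+j}|\gtrsim R_j^k/m.\tag{16}$$

Since $R_0\ge m^{x_0}$ and $(D-1)x_0\ge\frac65$, this implies

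$$R_{j+1}=|r_{T+j}|R_j^p\gtrsim R_j^D/m\gtrsim m^{1/5}R_j.\tag{17}$$

For $j=0$, Eq. (14) gives

$$\Big|\frac m\eta r_T-X_0-Y_0\Big|\lesssim\varepsilon\,(m^{c_1}M^k+mM^{k/9})\ll M^k .$$

Here we used $\varepsilon m^{c_1}\ll1$ and $\varepsilon m\le M^{5k/8}$; the latter follows from $M^k\ge m^{0.8}$ and $p\ge3$. Now (15) gives (16).

Suppose that (16) holds before step $j\ge1$. For any set of neurons, let $\varrho_j=\max N_i(T+j)/R_j$, with the maximum taken over that set. By (8) and (17),

$$\varrho_{j}\lesssim\varrho_{j-1}\big(m^{-1/5}+\varrho_{j-1}^{\,p-1}\big).\tag{18}$$

For the bulk, $\varrho_0\lesssim m^{-8x_0/9}$. Since $x_0\le\frac15$, we get $\varrho_j\lesssim m^{-17x_0/9}$, and so $m\varrho_j^k\ll1$. The bulk and the label therefore contribute $\ll R_j^k$ to $mr_{T+j}/\eta$.

For the tail neurons and neuron $m$, we claim that

$$|\theta_i(T+j)-\Gamma_j\Phi_i^j(\theta_i^0)|\lesssim\varepsilon'R_j,\qquad\varepsilon'=m^{-\min(x_0,0.19)}.$$

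At $j=0$ this follows from (14). To pass from $j-1$ to $j$, write the update as

$$\theta^+=-r\Phi_i(\theta)+\theta-r(\nabla h_i-\Phi_i)(\theta).$$

The first term preserves the claimed relative error, because $\Phi_i$ is homogeneous of degree $p$ with coefficients $O(V)$. The second is $\lesssim m^{-1/5}R_j$ by (17). The third is $\lesssim R_j/R_{j-1}\lesssim m^{-x_0}R_j$. This proves the claim.

Summing the outputs, and using $|h_i-\hat h_i|\lesssim R_j^{k-1}$ and $m^{c_1}\varepsilon'\ll1$, we obtain

$$\Big|\frac m\eta r_{T+j}-\Gamma_j^k(X_j+Y_j)\Big|\ll R_j^k .$$

Together with (15), this proves (16).

**Step 5: neuron $m$ dominates forever.** By (9) and (17), neuron $m$ stays heavy, with $|\alpha_m(T+j)|\approx R_j$ for $j\le J$. Apply (18) to the set of all $i<m$. Here $\varrho_0\lesssim M_0/M\le m^{-\epsilon_2x_0}$, so $\varrho_J\lesssim m^{-(J+1)\epsilon_2x_0}\ll m^{-1}$. At step $T+J$, therefore,

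$$|\alpha_m|\ge m\max_{i<m}N_i.\tag{19}$$

Whenever (19) holds, (8) and (9) show that the other neurons and the label contribute at most $|h_m|/2$. Thus $|r|\ge|\alpha_m|^k/m\ge1$, and

$$|\alpha_m^+|\ge cV|r||\alpha_m|^p\ge|\alpha_m|^D/m,\qquad N_i^+\le CV|r|N_i^p\quad(i<m).$$

So (19) and heaviness persist. Each step multiplies $\log|\alpha_m|-\ell/(D-1)$ by at least $D$. By (17), the same holds during the first $J$ steps up to errors $o(\ell)$. Since $k\ge4$,

$$g(\zeta)\ge\Big(\frac4{5k}-\frac1{2k-2}-o(1)\Big)\ell\ge\frac\ell{10k}.\qquad\square$$

## E Proof of Theorem 3

Let $S_t=\sum_{t'<t}r_{t'}$ and $\tau_t=\sum_{t'<t}r_{t'}^2$. We prove by induction on $t$ that

$$|r_{t'}|,|S_{t'}|\le K\delta\quad(t'\le t),\qquad\sum_{t'\le t}|r_{t'}|\le K.\tag{20}$$

We choose $K$ first, then $\delta_0$, and then take $m$ large. The implied constants may depend on $K$ but not on $\delta$. With high probability $0<|r_0|=o(1)$, which starts the induction.

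**Moment bounds.** For both $f$ and $f_2$, each derivative of $h_i$ of positive order is $O(\omega_i(1+|\theta|))$. This is the property that fails for $k\ge3$. Under (20), it gives $1+|\theta_i|\le e^{CK\omega_i}$ up to step $t+1$. Gaussians have all exponential moments. With high probability, then, each fixed polynomial in these derivatives has absolute value averaging $O(1)$, also along the segments between iterates.

**Evolution of the kernel.** For such a polynomial $\varphi$, let $\mathcal D\varphi=\nabla h\cdot\nabla\varphi$ and $\psi=\nabla\varphi^T\nabla^2h\,\nabla h$. Taylor's formula gives

$$\langle\varphi\rangle_{t+1}=\langle\varphi-r_t\mathcal D\varphi+\tfrac12r_t^2(\mathcal D^2\varphi-\psi)\rangle_t+O(|r_t|^3).$$

Apply it also to $\mathcal D\varphi$ and $\mathcal D^2\varphi$. We find that $\langle\varphi+S_t\mathcal D\varphi+\frac12S_t^2\mathcal D^2\varphi\rangle_t$ has increments

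$$-\tfrac12r_t^2\langle\psi\rangle_t+O(\delta^2|r_t|).$$

Since $\tau_t=O(\delta)$, every such average satisfies $\langle\varphi\rangle_t=\langle\varphi\rangle_0+O(\delta)$.

Now take $\varphi=\|\nabla h\|^2$, so that $\psi=2\|\nabla^2h\nabla h\|^2$. At initialization, $\mathcal D\varphi=2\nabla h^T\nabla^2h\nabla h$ is odd in $v$, so $\langle\mathcal D\varphi\rangle_t=O(\delta)$. Summing the increments, and then expanding $\langle h\rangle_{t+1}$, gives

$$\eta\lambda(t)=2+\delta-A\tau_t+O(\delta^2),\qquad r_{t+1}=-\big(1+\delta-A\tau_t+O(\delta^2)\big)r_t.\tag{21}$$

Squaring the second equation and summing gives, up to step $t+1$,

$$r_t^2=r_0^2+\tau_t\big(2\delta-A\tau_t+O(\delta^2)\big).\tag{22}$$

**Closing the induction.** Take $\delta_0$ so small that the $O(\delta^2)$ terms in (21) and (22) are at most $\delta/4$ in absolute value. Then (22) gives $A\tau_t\le3\delta$ and $r_t^2\le2\delta^2/A$. As $\tau_t$ increases, there are three stages.

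- While $A\tau_t\le\delta/2$, each step multiplies $|r_t|$ by at least $1+\delta/4$.
- While $\delta/2<A\tau_t<3\delta/2$, we have $r_t^2\ge\delta^2/(8A)$, so this stage lasts at most $8/\delta+1$ steps.
- Once $A\tau_t\ge3\delta/2$, each step multiplies $|r_t|$ by at most $1-\delta/4$.

Each stage contributes at most $C/\sqrt A$ to $\sum|r_t|$, with $C$ absolute. Also,

$$2S_t=r_0-r_t+\sum_{t'<t}(r_{t'}+r_{t'+1}),\qquad |r_{t'}+r_{t'+1}|\le3\delta|r_{t'}|,$$

so $|S_t|\le C\delta/\sqrt A$. These bounds do not involve $K$. For large enough $K$, Eq. (20) therefore holds at step $t+1$.

Thus $\sum_t|r_t|<\infty$, the parameters converge, and the loss tends to zero. Since $r_0\ne0$, the first stage ends, and (22) gives $A\tau_\infty=2\delta+O(\delta^2)$. The formula for $\lambda(\infty)$ follows from (21). The increments of $\tau_t$ are $O(\delta^2)$, so (22) also gives $\max_tr_t^2=(1+O(\delta))\delta^2/A$. $\square$

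**Bounded output weights.** Suppose that the $v_i$ are uniform on $\{\pm1\}$, that $\sigma$ is bounded, and that $k\ge2$ is fixed. The derivatives of $h_i$ are then uniformly bounded on $|\theta|\le1$. Under (20), summation by parts in (4) gives

$$|\theta_i|\le C\max_t|S_t|\Big(1+\sum_t|r_t|\Big)=O(\delta).$$

For small $\delta$ no neuron leaves the unit ball. The moment bounds therefore hold, and the rest of the proof applies to $f_k$ unchanged.
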